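\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}

\title{The degree principle for sparse symmetric polynomials without Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Symmetric systems of real equations and inequalities can often be tested on points with few distinct coordinates. Extending work of Timofte, Riener showed this for all systems that involve only few power sums. We prove his theorem by one unconstrained minimization and Rolle's theorem. The argument treats all sets of exponents together and lowers his bound $2d+1$ to $2d$. We also include a short proof of the half-degree principle.
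\end{abstract}
\maketitle

\section{Introduction}
A basic task of Real Algebraic Geometry is to decide whether a Boolean combination of polynomial equations and inequalities has a solution, that is, whether the semi-algebraic set $S\subset\R^n$ that it describes is non-empty. Symmetry can make this task much easier. By Timofte's \emph{degree principle} \cite{T}, a non-empty set described by symmetric polynomials of degree at most $d$ has a point whose coordinates take at most $d$ values. For a single inequality his \emph{half-degree principle} reduces this number to $\max\{2,\lfloor d/2\rfloor\}$. Up to permutations, the points with at most $k$ distinct coordinates fill at most $n^k$ subspaces of dimension at most $k$. So for fixed degree, a problem in $n$ variables splits into polynomially many problems in a bounded number of variables. Proofs of the two principles through real-rooted polynomials are given in \cite{R12,RS}, and a version for reflection groups in \cite{FRS}.

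Riener \cite[Theorem 2.6]{R16} found that a similar reduction holds in any degree, as long as the description of $S$ involves only few power sums $p_{j_1},\ldots,p_{j_d}$. His proof optimizes a further power sum on a common level set of these. The level set may be singular or unbounded, and he uses three different objective functions, according to whether the exponents are all even, of mixed parity, or all odd. In each case Lagrange's multiplier rule exhibits the coordinates of an optimal point as roots of a polynomial with few terms, to which Descartes' rule of signs is applied. The proof in \cite[Section 2]{FRS} for the exponents $1,\ldots,d$ also rests on the multiplier rule.

In this note we keep Riener's idea of placing the coordinates among the roots of a polynomial with few terms, but we do no calculus on the level set. We minimize over all of $\R^n$ a function which is given by one formula for every set of exponents. At a minimizer the partial derivatives vanish, and this alone forces it to have few distinct coordinates. The multiplier rule and the division into three cases both disappear, and compactness and Rolle's theorem are the only other tools. The function is built by the classical quadratic penalty method \cite{C}, which is also known to give proofs of the multiplier rule itself \cite{M,BP}. A related perturbation of symmetric polynomials by a power sum is used in \cite{BR} to bound equivariant Betti numbers. Section 2 contains the proof of Riener's theorem. Section 3 removes the multiplier rule from his proof of the half-degree principle as well.

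\section{The sparse degree principle}

For $j\geq 1$ we write $p_j:=X_1^j+\dots+X_n^j$. Throughout this section $J=\{j_1<\dots<j_d\}$ is a non-empty set of positive integers. We follow the terminology of \cite{R16}.

\begin{definition}
The elements of $\R[p_{j_1},\ldots,p_{j_d}]$ are called $J$-sparse polynomials. We denote by $A_k$ the set of points of $\R^n$ with at most $k$ distinct coordinates, and by $A_k^+$ the set of points of $\R^n_{\geq0}$ with at most $k$ distinct positive coordinates.
\end{definition}

Both $A_k$ and $A_k^+$ are closed, since having more than $k$ distinct (positive) coordinates is an open condition. The next statement contains \cite[Theorem 2.6]{R16}, where part (2) is proved with $2d+1$ in place of $2d$ for sets $J$ with an odd element.

\begin{thm}\label{thm:main}
Let $S\subset\R^n$ be a non-empty semi-algebraic set described by $J$-sparse polynomials, and put $\ell:=\min\{j_d,2d\}$.
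\begin{enumerate}
\item If every element of $J$ is even, then $S\cap A_d^+\neq\emptyset$.
\item For arbitrary $J$ we have $S\cap A_\ell\neq\emptyset$.
\end{enumerate}
\end{thm}

Symmetric polynomials of degree at most $d$ lie in $\R[p_1,\ldots,p_d]$, so the choice $J=\{1,\ldots,d\}$ gives Timofte's result.

\begin{cor}[Degree principle]
Every non-empty semi-algebraic set described by symmetric polynomials of degree at most $d$, where $d\geq1$, meets $A_d$.
\end{cor}

We need one fact about univariate polynomials. It comes from the differentiation step familiar from proofs of Descartes' rule. Roots are counted without multiplicity.

\begin{prop}\label{prop:roots}
A real polynomial $\Lambda=c\,T^{j_d}+\sum_{j\in J}c_jT^{j-1}$ with $c\neq0$ has at most $d$ positive roots and at most $\ell$ real roots.
\end{prop}

\begin{proof}
The operation $P\mapsto T^j(T^{1-j}P)'$ multiplies the coefficient of $T^i$ by $i-j+1$, so it deletes the term $T^{j-1}$ and no other. By Rolle's theorem it lowers the number of roots in each of $(0,\infty)$ and $(-\infty,0)$ by at most one. Applied for $j=j_1,\ldots,j_{d-1}$, it turns $\Lambda$ into $T^{j_d-1}(\alpha T+\beta)$ with $\alpha\neq0$, which has at most one non-zero root. Hence $\Lambda$ has at most $d$ positive roots and at most $2d-1$ non-zero real roots. Since $\deg\Lambda=j_d$, the claim follows.
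\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $y\in S$ and define, for $N=1,2,\ldots$,
\[
F:=\sum_{j\in J}\bigl(p_j-p_j(y)\bigr)^2,\qquad
h:=\sum_{i=1}^n(-X_i)^{j_d+1},\qquad
G_N:=e^{h}+NF .
\]
At a zero of $F$ every $J$-sparse polynomial has the same value as at $y$, so all zeros of $F$ lie in $S$.

A point $x$ with $G_N(x)\leq G_N(y)=e^{h(y)}$ satisfies
\begin{equation}\label{eq:bounds}
h(x)\leq h(y)\qquad\text{and}\qquad F(x)\leq e^{h(y)}/N .
\end{equation}
This bounds both $h(x)$ and $p_{j_d}(x)$ from above, independently of $N$. One of these two is a sum of even powers of the coordinates, so $x$ lies in a fixed ball. Therefore $G_N$ attains its minimum over $\R^n$ at some point $x=x^{(N)}$ of this ball, and this point satisfies \eqref{eq:bounds}.

The equations $\partial G_N/\partial X_i\,(x)=0$ say that $x_1,\ldots,x_n$ are roots of
\[
\Lambda(T):=-(j_d+1)\,e^{h(x)}\,(-T)^{j_d}+2N\sum_{j\in J}j\,\bigl(p_j(x)-p_j(y)\bigr)\,T^{j-1}.
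\]
Thus $x\in A_\ell$ by Proposition \ref{prop:roots}. If every element of $J$ is even, then $x$ has no negative coordinate, because changing its sign would decrease $h$ and preserve $F$. In that case the proposition also gives $x\in A_d^+$.

Now take an accumulation point of the bounded sequence $(x^{(N)})$. It is a zero of $F$ by \eqref{eq:bounds}, and so it lies in $S$. As $A_\ell$ and $A_d^+$ are closed, both statements follow.
\end{proof}

Only the closed condition on the number of distinct coordinates is carried to the limit. The coefficients of $\Lambda$ need not converge, which is why singularities of the level set $\{F=0\}$ require no attention.

\section{Half-degree principle}

For one polynomial of degree $d$, about half as many distinct coordinates suffice \cite{T,R12}; see also \cite[Theorem 3.1]{R16}.

\begin{thm}[Half-degree principle]\label{thm:half}
Let $f\in\R[X_1,\ldots,X_n]$ be symmetric with $\deg f\leq d$.
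\begin{enumerate}
\item For $k=\max\{2,\lfloor d/2\rfloor\}$, if $f\geq0$ on $A_k$, then $f\geq0$ on $\R^n$.
\item For $k=\max\{1,\lfloor d/2\rfloor\}$, if $f\geq0$ on $A_k^+$, then $f\geq0$ on $\R^n_{\geq0}$.
\item For $k=\max\{2,\lfloor d/2\rfloor\}$, if $f$ has a zero in $\R^n$, then it has one in $A_k$.
\end{enumerate}
\end{thm}

The ingredients of the proof below are known. Varying the coefficients of a real-rooted polynomial is the method of \cite{R12}. Moving a block of distinct coordinates so that only a constant term changes occurs in \cite[Lemma 3.2]{R16}, and a similar motion is used in \cite[Theorem 11]{FRS}. We move exactly $k+1$ coordinates and use $p_{k+1}$ to select among the minimizers of $f$. This replaces the Lagrange conditions, the inverse function theorem and the case distinctions in \cite[Section 3]{R16}.

\begin{lemma}\label{le:shift}
Let $x\in\R^n$ be such that $x_1,\ldots,x_m$ are pairwise distinct. Then there are points $x(t)\in\R^n$, defined for all $t$ near $0$ and tending to $x(0)=x$ as $t\to0$, such that
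\begin{enumerate}
\item for every symmetric polynomial $g$, the function $t\mapsto g(x(t))$ is a polynomial of degree at most $(\deg g)/m$;
\item $p_m(x(t))=p_m(x)+mt$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $P:=\prod_{i\leq m}(T-x_i)$ changes sign at each of its roots. So for small $|t|$ the polynomial $P-t$ has $m$ distinct real roots $x_i(t)$, with $x_i(t)\to x_i$ as $t\to0$. For $i>m$ put $x_i(t):=x_i$.

Let $e_1,\ldots,e_m$ be the elementary symmetric polynomials in $X_1,\ldots,X_m$. By Vieta's formulas, $e_1,\ldots,e_{m-1}$ are constant along $x(t)$ and $e_m$ is affine in $t$. By the fundamental theorem of symmetric polynomials, $g(X_1,\ldots,X_m,x_{m+1},\ldots,x_n)$ is a linear combination of products $e_1^{a_1}\cdots e_m^{a_m}$ with $\sum_i i\,a_i\leq\deg g$. This gives (1). In particular $p_1,\ldots,p_{m-1}$ are constant along $x(t)$. As $P$ is monic of degree $m$, we obtain
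\[
p_m(x(t))-p_m(x)=\sum_{i\leq m}\bigl(P(x_i(t))-P(x_i)\bigr)=mt. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
(1) and (2): Let $(K,A)$ stand for $(\R^n,A_k)$ in (1) and for $(\R^n_{\geq0},A_k^+)$ in (2). Given $y\in K$, we find $x\in A$ with $f(x)\leq f(y)$. The set
\[
H:=\{x\in K\,:\,p_j(x)=p_j(y)\text{ for }j=1,\ldots,k\}
\]
is compact, since $p_2$ is fixed in (1) and $p_1$ is fixed in (2). Among the minimizers of $f$ on $H$ choose one, $x$, at which $p_{k+1}$ is least.

Suppose $x\notin A$. After a permutation, $x_1,\ldots,x_{k+1}$ are distinct, and in (2) they are also positive. Apply Lemma \ref{le:shift} with $m=k+1$. Only these coordinates move, and $p_1,\ldots,p_k$ stay constant, so $x(t)\in H$ for small $|t|$. Since $d<2m$, the function $f(x(t))$ is affine in $t$. It has a minimum at $t=0$ and is therefore constant. So for small $t<0$ the point $x(t)$ is a minimizer with a smaller value of $p_{k+1}$, a contradiction.

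(3): Let $f(y)=0$. Applying the above to $f$ and to $-f$ gives $u,v\in A_k$ with $f(u)\leq0\leq f(v)$. The segments from $u$ to $0$ and from $0$ to $v$ lie in $A_k$, and $f$ vanishes somewhere on them.
\end{proof}

{\bf Open question:}

For $J\subset\{1,\ldots,n\}$, a dimension count shows that the number $\ell$ in Theorem \ref{thm:main} cannot be replaced by anything smaller than $d$ \cite[Proposition 9]{FRS}. We do not know where between $d$ and $2d$ the best bound depending only on $d$ lies.

\end{document}
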